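# Tight Bounds on the Worker Speed Imbalance Tolerated by Distributed Dynamic Safe Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed dynamic safe screening (DDSS) trains sparse models by alternating a screening test with an epoch of asynchronous sparse updates. On shared memory it reaches accuracy $\delta$ in $O(\log(1/\delta))$ epochs, and this guarantee has been said to carry over to distributed memory. There, however, each worker samples only its own data, so the sampling distribution depends on the speeds of the workers. In this paper, we determine how far the guarantee extends. Let $\varepsilon$ be the relative speed imbalance, and let $\chi=\kappa\Delta$ be the product of the condition number and the block sparsity. We construct a Lasso problem on which the method diverges with two workers, no delay, and $\varepsilon=O(\chi^{-1/4})$. With the best constant parameters, it needs order $(1+\varepsilon^4\chi)\log(1/\delta)$ epochs for small $\delta$: we prove the lower bound for the Lasso and the upper bound for general block-separable models. Finally, varying the parameters between epochs still leaves an overhead of $\chi^{\Omega(1/\log(1/\varepsilon))}$. A multiscale schedule attains this exponent, up to a constant, in a range that includes every polynomially small imbalance.

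**Table 1.** Epochs needed to reach a small accuracy $\delta$. "Sparse" indicates reweighted sparse updates. Our lower bounds apply once $\chi$ exceeds a fixed power of $1/\varepsilon$.

| Reference | Sparse | Imbalance $\varepsilon$ | Epochs | Lower Bound |
|---|---|---|---|---|
| [Zhang et al., 2016] | No | $0$ | $\log(1/\delta)$ | No |
| [Cen et al., 2020] | No | $O(1/\chi)$ | $\log(1/\delta)$ | No |
| [Bao et al., 2022] | Yes | $0$ | $\log(1/\delta)$ | No |
| Ours, constant parameters | Yes | up to a constant | $(1+\varepsilon^4\chi)\log(1/\delta)$ | Yes |
| Ours, varying parameters | Yes | up to $e^{-C\sqrt{\log\chi}}$ | $\chi^{\Theta(1/\log(1/\varepsilon))}\frac{\log(1/\delta)}{\log(1/\varepsilon)}$ | Yes |

## 1 INTRODUCTION

Many sparse learning tasks, including the Lasso and the group Lasso, take the form

$$\min_{x\in\mathbb R^p}P(x):=F(x)+\lambda\Omega(x),\qquad F=\frac1n\sum_{i=1}^nF_i,\tag{1}$$

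where $F_i(x)=f_i(a_i^\top x)$ and $\Omega(x)=\sum_{j=1}^q\Omega_j(x_{\mathcal G_j})$ is a block-separable norm. Often both the samples $a_i$ and the solution $x^*$ are sparse.

The DDSS method of Bao et al. [2022] exploits both kinds of sparsity. Each epoch computes a full gradient, discards blocks certified to be inactive, and then runs asynchronous variance-reduced updates that touch only the support of one sample. For the shared-memory version, they prove that the expected squared error shrinks by a factor $2/3$ per epoch. They state without proof that the analysis extends to the distributed-memory version, Dis-DDSS.

However, the two versions sample differently. A thread draws from the whole dataset, whereas a worker draws from its own part, and the server accepts updates as they arrive. The samples of a faster worker are therefore used more often. This may look harmless, because variance reduction keeps $x^*$ a fixed point under every sampling distribution. We show that the sparse update can make this fixed point unstable, and we find the order of the imbalance at which this happens.

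**Contributions.** **First**, we construct a Lasso problem on which Dis-DDSS, with its published parameters, diverges at imbalance $O(\chi^{-1/4})$. No safe screening rule prevents this. **Second**, we prove that constant parameters require $\Omega(\varepsilon^4\chi\log(1/\delta))$ epochs. At any fixed imbalance, the method thus needs as many full gradients as proximal gradient descent, up to a constant. **Third**, we prove a matching upper bound for Problem (1), with delays and screening, so the exponent $1/4$ is exact. Finally, we prove a lower bound for all predetermined parameter schedules, and we give a schedule that beats constant parameters without knowing the individual speeds.

### 1.1 Related Works

**Sparse Asynchronous Methods.** The reweighted sparse update comes from [Mania et al., 2017; Leblond et al., 2017], its proximal form from [Pedregosa et al., 2017], and the decoupled proximal step from [Li et al., 2016]. These works study delays under unbiased sampling, as does the sharper SGD analysis of Stich et al. [2021]. Our Lemma 5 adapts the overlap argument of Leblond et al. and Pedregosa et al. to a moving reference point.

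**Variance Reduction with Local Data.** Zhang et al. [2016] enforce $\varepsilon=0$ through a scheduler that chooses the next worker. Reddi et al. [2016] interpret a local SVRG epoch as solving the shifted problem of DANE [Shamir et al., 2014], and we use this viewpoint. The closest positive result is due to Cen et al. [2020]. It covers dense updates when the difference between the sampled and true losses has smoothness below $\mu/4$. In our setting, this condition is guaranteed only for $\varepsilon=O(1/\chi)$. Konečný et al. [2016] correct for uneven feature frequencies by diagonal scalings, without a convergence theorem.

**Unequal Speeds.** Without variance reduction, unequal update counts change the objective being minimized, and rescaling repairs this [Wang et al., 2020; Mahran et al., 2026]. In our examples the fixed point is correct, and what fails is its stability.

## 2 PROPOSED CONSTRUCTION

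We first describe Dis-DDSS with unequal speeds, and then give the hard instance and the multiscale schedule.

### 2.1 DDSS on Distributed-Memory Architecture

Let $\Psi_i$ be the set of blocks meeting the support of $a_i$, and let $d_j=n/|\{i:j\in\Psi_i\}|$. The diagonal matrix $D_i$ equals $d_j$ on each block $j\in\Psi_i$ and zero elsewhere. Put $\phi_i(x)=\sum_{j\in\Psi_i}d_j\Omega_j(x_{\mathcal G_j})$. Algorithm 1 combines the server and worker routines of [Bao et al., 2022], with parameters allowed to depend on the epoch.

> **Algorithm 1** Dis-DDSS with schedule $(\eta_s,K_s)_{s=1}^S$
>
> For $s=1,\dots,S$:
>
> 1. Optionally apply a safe screening rule. Fix the discarded blocks of $x_{s-1}$ at zero, and call the result $x$.
> 2. Compute $\nabla F(x)$ on the remaining blocks and set $x^0=x$.
> 3. For $t=0,\dots,K_s-1$, a worker with a stale copy $\hat x^t$ draws a uniform local sample $i=i_t$, and
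> $$v_t=\nabla F_i(\hat x^t)-\nabla F_i(x)+D_i\nabla F(x),$$
> $$x^{t+1}=x^t+\operatorname{prox}_{\eta_s\lambda\phi_i}(\hat x^t-\eta_sv_t)-\hat x^t.$$
> 4. Set $x_s=x^{K_s}$.

Here "safe" means that only blocks vanishing in $x^*$ are discarded. We call $T_s=\eta_sK_s$ the *duration* of epoch $s$.

Suppose worker $k$ stores $n_k$ samples and supplies each update with probability $\pi_k$. Each of its samples is then drawn with probability $w_i/n$, where $w_i=n\pi_k/n_k$. Define

$$F_w=\frac1n\sum_iw_iF_i,\qquad W=\frac1n\sum_iw_iD_i.$$

On block $j$, the matrix $W$ is the scalar $W_j$ obtained by averaging $w_i$ over the samples with $j\in\Psi_i$.

For least squares with $\lambda=0$ and no delay, let $H$ and $H_w$ be the Hessians of $F$ and $F_w$. The mean of $v_t$ is $H_w(x^t-x)+WH(x-x^*)$. Hence one epoch multiplies the mean error by

$$M=I-\varphi(H_w)WH,\qquad \varphi(z)=\eta\sum_{t=0}^{K-1}(1-\eta z)^t.\tag{2}$$

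### 2.2 A Hard Lasso Instance

Fix $h>0$, $\rho\ge4$, $\zeta\in[-1,1]$, and an integer $m\ge1$. Put $\sigma=(2\rho-1)^{-1/2}$ and consider twelve rows on two features:

| Worker | Rows | Weight $w_i$ |
|---|---|---|
| 1 | $(1+\sigma,1-\sigma)$ three times | $1+\varepsilon$ |
| 2 | $(1-\sigma,1+\sigma)$ three times | $1-\varepsilon$ |
| 3 | $(\sqrt3\sigma,0)$ twice, $(0,\sqrt6\sigma)$ once | $1+\varepsilon\zeta$ |
| 4 | $(0,\sqrt3\sigma)$ twice, $(\sqrt6\sigma,0)$ once | $1-\varepsilon\zeta$ |

Take $m$ copies on disjoint pairs of features, and multiply every row by $\sqrt{mh/(1+\sigma^2)}$. Set

$$F_i(x)=\tfrac12\big(a_i^\top(x-x^\circ)\big)^2,\qquad\Omega=\|\cdot\|_1,\qquad x_0=0,$$

where the support of $x^\circ$ is exactly the first pair. For $\zeta=\pm1$, merging workers of equal weight leaves two workers, each holding half of the data.

The rows of workers 3 and 4 have the same Gram matrix but different feature counts. Thus $\zeta$ affects $W$ and does not affect $H_w$. On each pair, in the basis $(1,\pm1)/\sqrt2$, direct calculation gives

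$$H=h\begin{pmatrix}1&0\\0&1/\rho\end{pmatrix},\quad H_w=h\begin{pmatrix}1&\alpha\\\alpha&1/\rho\end{pmatrix},\quad W=\begin{pmatrix}1&\varepsilon\zeta/9\\\varepsilon\zeta/9&1\end{pmatrix},\tag{3}$$

where $\alpha=\varepsilon\sqrt{2\rho-1}/(2\rho)\ge0.66\,\varepsilon/\sqrt\rho$.

**Source of the Exponent.** Informally, measure errors in the norm defined by $H$. During a long epoch, $W$ moves error from the steep direction to the flat one with gain of order $\varepsilon\sqrt\rho$. The off-diagonal part of $H_w$ moves it back with gain of order $\varepsilon$. The round trip has gain $\varepsilon^2\sqrt\rho$, which reaches one at $\varepsilon\approx\rho^{-1/4}$.

### 2.3 A Multiscale Schedule

Short epochs can remove the steep error before a long epoch amplifies it. Let $\operatorname{val}(s)$ be the exponent of the largest power of two dividing $s$. With $\ell$ and $\chi$ as in Definition 1 below, set

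$$T_s=\frac1\ell\,\varepsilon^{-\min\{\operatorname{val}(s),k\}/2},\qquad k=1+\left\lceil\frac{2\log\chi}{\log(1/\varepsilon)}\right\rceil.\tag{4}$$

One *cycle* consists of $2^k$ epochs. The recursive pattern is borrowed from multigrid methods [Hackbusch, 1985] and silver step sizes [Altschuler and Parrilo, 2023].

## 3 THEORETICAL ANALYSIS

This section states the lower and upper bounds, which are proved in the appendix. The symbols $c,C,\varepsilon_0$ denote positive absolute constants, and $\lesssim$ hides an absolute factor.

### 3.1 Assumptions, Definitions, and Properties

**Assumption 1 (Convexity and Smoothness).** Every $F_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Definition 1 (Effective Condition Number).** Let $\Delta=\max_j1/d_j$, $\ell=L\Delta$, and $\chi=\ell/\mu=\kappa\Delta$.

**Assumption 2 (Bounded Delay).** We have $\hat x^t=x^{d(t)}$ with $\max\{0,t-\tau\}\le d(t)\le t$, where $\tau\le1/(10\sqrt\Delta)$.

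**Assumption 3 (Bounded Imbalance).** Given the past and $d(t)$, the sample $i_t$ equals $i$ with probability $w_i/n$. The weights are fixed at the start of each epoch and satisfy $|w_i-1|\le\varepsilon$, where $0<\varepsilon\le1/2$.

**Remark 1.** The delay bound and the independence of the next sample are those of [Bao et al., 2022]. The new feature is that the weights may differ from one. Our lower bounds use $\tau=0$ and weights that never change. By Lemma 3, $F$ is $\ell$-smooth, so proximal gradient descent needs $O(\chi\log(1/\delta))$ full gradients.

**Definition 2 (Accurate Schedule).** Fix $\mu,L,\Delta,\varepsilon$. A deterministic schedule with all $\eta_s\le1/\ell$ is *$\delta$-accurate* if, with some choice of safe screening, it guarantees
$$\mathbb E\|x_S-x^*\|^2\le\delta\|x_0-x^*\|^2$$
on every instance satisfying Assumptions 1–3. This range of step sizes includes all $\eta_s\le1/L$.

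**Property 1 (Admissibility).** The instance of Section 2.2 has $\Delta=3/(4m)$ and largest squared row norm $2mh$. It therefore satisfies Assumption 1 whenever $\rho\mu\le h\le2\ell/3$. We call such a pair $(h,\rho)$ *admissible*.

### 3.2 Theoretical Results

In Theorems 1 and 2, $\Delta=3/(4m)$ for an arbitrary integer $m\ge1$, and $\rho_0=(600/\varepsilon^2)^2$.

**Theorem 1 (Divergence).** *Suppose $\chi\ge2\rho_0$, and let $\eta\le1/\ell$ and $K$ be constant, with $\eta K\ell\ge2\rho_0$. There is a Lasso instance with two workers, equal data sizes, no delay, and a 2-sparse solution such that, for some $b>0$,*
$$\mathbb E\|x_S-x^*\|^2\ge\|\mathbb Ex_S-x^*\|^2\ge b\,4^S\qquad\text{for all }S.$$
*This holds for every safe screening rule.*

**Remark 2.** The published parameters satisfy $\eta\le1/(24\kappa L)$ and $\eta K\ell=4\chi\log3$. Theorem 1 therefore applies to them once $\varepsilon\ge C\chi^{-1/4}$, even if all inactive features are discarded at the outset.

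**Remark 3.** The sparse update causes the failure. If all $d_j=1$, then $W=I$. For the published parameters, $\frac89H_w^{-1}\preceq\varphi(H_w)\preceq H_w^{-1}$, so the eigenvalues of $\varphi(H_w)H$ lie in $[\frac8{9(1+\varepsilon)},\frac1{1-\varepsilon}]$. The mean map (2) is then stable for every $\varepsilon<1/2$, whatever the condition number.

**Remark 4.** Shuffling the data does not remove the example. Give all $m$ copies the same labels, and split the rows uniformly into two halves. As $m\to\infty$, a given copy receives the split used in Theorem 1 with probability tending to $2^{-12}$, and two given copies do with probability tending to $2^{-24}$. By Chebyshev's inequality, some copy does with probability tending to one, and its mean diverges.

**Theorem 2 (Epoch Lower Bounds).** *Consider a $\delta$-accurate schedule of $S$ epochs, with $0<\delta\le1/2$.*

*(a) If its parameters are constant and $\chi\ge10\rho_0$, then*
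$$S\ge\frac{\chi}{40\rho_0}\log\frac1\delta=\Omega\Big(\varepsilon^4\chi\log\frac1\delta\Big).$$

*(b) Let $R=1200/\varepsilon^2$ and $k_0=\lfloor\log(2\chi/3)/(4\log R)\rfloor$. If $k_0\ge1$, then for arbitrary parameters*
$$S\ge\Big(\frac54\Big)^{k_0}\Big(\frac1{30}+\frac{\log(1/\delta)}{5\log R}\Big).$$

**Theorem 3 (Convergence with Constant Parameters).** *Suppose Assumptions 1–3 hold with $\varepsilon\le\varepsilon_0$. Let*
$$\eta K\ell=\min\{\chi,c\varepsilon^{-4}\},\qquad\eta\le\frac c{L\chi^5}.$$
*If screening discards blocks in at most $J$ epochs on every run, then*
$$\mathbb E\|x_S-x^*\|^2\le(4\chi^2)^{J+1}\exp\Big(-\frac S{C(1+\varepsilon^4\chi)}\Big)\|x_0-x^*\|^2.$$

**Remark 5.** We always have $J\le q$, so screening in every epoch preserves the asymptotic rate. Screening once every $C'(1+\varepsilon^4\chi)\log(2\chi)$ epochs, for a large absolute $C'$, gives
$$S=O\big((1+\varepsilon^4\chi)\log(\chi/\delta)\big).$$
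This matches Theorem 2(a) for $\delta\le1/\chi$. For $\varepsilon\le\varepsilon_0$, constant parameters thus retain a rate per epoch independent of $\chi$ exactly when $\varepsilon=O(\chi^{-1/4})$.

**Theorem 4 (Convergence with Varying Parameters).** *Suppose Assumptions 1–3 hold with $\varepsilon\le\varepsilon_0$ and $\log\chi\le c\log^2(1/\varepsilon)$. Use durations (4) and step sizes $\eta_s\le c\varepsilon^5/(L\chi^5)$. Apply screening only at the starts of $J$ predetermined cycles. After $N$ cycles,*
$$\mathbb E\|x_{2^kN}-x^*\|^2\le(4\chi^2)^{J+1}\varepsilon^{N/4}\|x_0-x^*\|^2.$$

**Remark 6.** Screening once every $Ck$ cycles gives
$$S=O\Big(2^k\Big(k+\frac{\log(1/\delta)}{\log(1/\varepsilon)}\Big)\Big).$$
This matches Theorem 2(b) up to the constant in the exponent. For example, at $\varepsilon=\chi^{-1/8}$ and large $\chi$, constant parameters need $\Omega(\sqrt\chi\log(1/\delta))$ epochs. Schedule (4) needs $O(1+\log(1/\delta)/\log\chi)$.

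**Remark 7.** Our bounds count epochs, that is, full gradients and global synchronizations. The step sizes in Theorems 3 and 4 are conservative, and we do not claim that the number of inner updates is optimal.

## 4 A NUMERICAL EXAMPLE

For the published parameters, the constants of Theorem 1 can be reduced by hand. Take $m=1$, $h=L/2$, and $\rho=\kappa/2$. The problem has twelve samples and two features, and the constants $L$ and $\mu$ are exact.

Since $\mu T\ge4\log3$, inequality (5) in the appendix gives, for one choice of $\zeta=\pm1$ and $\kappa\ge1000$,
$$|\det M|\ge\frac{\varepsilon^2\sqrt{\kappa-1}}{9\kappa}\Big(\frac{40\kappa}{81}-1\Big)>\frac{\varepsilon^2\sqrt\kappa}{19}.$$
By Lemma 1(b), the method diverges for suitable labels and small $\lambda$ whenever $\kappa\ge361/\varepsilon^4$.

**Table 2.** Condition numbers that suffice for divergence with two workers.

| Speed Ratio | $\varepsilon$ | $\kappa$ |
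|---|---|---|
| $2:1$ | $1/3$ | $3.0\times10^4$ |
| $3:2$ | $1/5$ | $2.3\times10^5$ |
| $11:9$ | $1/10$ | $3.7\times10^6$ |

## 5 CONCLUSION

We have shown that, with constant parameters, the rate per epoch of shared-memory DDSS survives on distributed memory up to a speed imbalance of order $(\kappa\Delta)^{-1/4}$ and no further. Varying the epoch duration reduces the loss but cannot remove it. These limits concern the Dis-DDSS update. A server can avoid them by enforcing uniform sampling, and our results say how accurately it must do so. We have not determined the best varying schedule when $\log\chi\gg\log^2(1/\varepsilon)$.

## A Appendix

### A.1 Basic Lemmas

Lemmas 1 and 2 concern the instance of Section 2.2, with admissible $(h,\rho)$, no delay, and $\eta\le1/\ell$. In this case $0\prec\eta H_w\preceq I$, because $(1-\varepsilon)H\preceq H_w\preceq(1+\varepsilon)H$. We write $M_s$ for the $2\times2$ matrix (2) of epoch $s$.

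**Lemma 1.** *(a) Every $\delta$-accurate schedule satisfies $\prod_s|\det M_s|\le\delta$.*

*(b) If $M_s=M$ for all $s$ and $|\det M|>1$, there are $x^\circ$, $\lambda>0$, and $b>0$ such that $\|\mathbb Ex_S-x^*\|^2\ge b|\det M|^S$ for all $S$.*

*Proof.* Outside the first pair, the iterates and the solution are zero. As $\lambda\to0$, we have $x^*\to x^\circ$. For small $\lambda$, both features of the first pair are therefore active, and safe screening has no effect on them.

On this pair, an update has the form $x^{t+1}=x^t-\eta v_t-\eta\lambda D_{i_t}\xi_t$ with $\|\xi_t\|_\infty\le1$. Moreover, $\|\mathbb ED_{i_t}\xi_t\|\le\sqrt2\|W\|\le2$. Put $z_s=\mathbb Ex_s-x^\circ$. Summing the mean recursion and using $\|I-\eta H_w\|\le1$, we obtain
$$\|z_s-M_sz_{s-1}\|\le2\lambda T_s.$$

For (a), apply Jensen's inequality and let $\lambda\to0$. This gives $\|M_S\cdots M_1x^\circ\|^2\le\delta\|x^\circ\|^2$ on a dense subset of $\mathbb R^2$. Both singular values of the product are thus at most $\sqrt\delta$.

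For (b), take an eigenvalue $\nu$ with $|\nu|^2\ge|\det M|$ and a unit left eigenvector $\psi$. Choose $x^\circ$ with $b_0:=|\psi^\top x^\circ|>0$. Since $|\psi^\top z_s|\ge|\nu||\psi^\top z_{s-1}|-2\lambda T$, induction gives
$$|\psi^\top z_s|\ge|\nu|^s\Big(b_0-\frac{2\lambda T}{|\nu|-1}\Big).$$
For small $\lambda$, the bracket is at least $b_0/2$ and $\|x^*-x^\circ\|\le b_0/4$. Take $b=b_0^2/16$. ∎

The next lemma uses a coefficient bound of Mahler [1960]. Averaging over a parameter to bound the growth of a matrix product is in the spirit of Herman [1983].

**Lemma 2.** *Put $t=hT$. If $t\le4/5$, then $\log|\det M|\ge-5t$ for every $\zeta$. If $t>4/5$, then*
$$\max_{\zeta=\pm1}|\det M|\ge\frac{\varepsilon^2\min\{t,\rho\}}{150\sqrt\rho},\qquad
\frac1{2\pi}\int_0^{2\pi}\log|\det M|_{\zeta=\cos\vartheta}\,d\vartheta\ge\log\frac{\varepsilon^2\min\{t,\rho\}}{1200\sqrt\rho}.$$

*Proof.* Write $\Phi=\varphi(H_w)$. We have $\|\Phi WH\|\le19t/18$. For $t\le4/5$, it follows that $\log|\det M|\ge2\log(1-19t/18)\ge-5t$. The last inequality holds at both endpoints, and hence throughout by concavity.

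Now let $t>4/5$. By (3),
$$\det M=1-\operatorname{tr}(\Phi H)-\frac{\varepsilon\zeta}9\Phi_{12}\Big(h+\frac h\rho\Big)+\Big(1-\frac{\varepsilon^2\zeta^2}{81}\Big)\det(\Phi H).$$
Let $\theta$ be the coefficient of $\zeta$. The eigenvalues of $H_w$ satisfy $h_1\ge h$, $0<h_2\le h/\rho$, and $h_1-h_2\le h+h/\rho$. Also
$$\Phi_{12}=h\alpha\,\frac{\varphi(h_1)-\varphi(h_2)}{h_1-h_2}.$$
Since $\varphi$ is nonincreasing on $[0,1/\eta]$,
$$|\theta|\ge\frac{\varepsilon\alpha h}9\big(\varphi(h/\rho)-\varphi(h)\big)\ge\frac{\varepsilon\alpha}9\Big[\rho(1-e^{-t/\rho})-1+(1-t/K)^K\Big].\tag{5}$$

We have $K\ge2$, because $\eta h\le2/3$. If $t\le2$, then $(1-t/K)^K\ge(1-t/2)^2$. The bracket is then at least $t^2/4-t^2/(2\rho)\ge t/10$. If $t>2$, then $\rho(1-e^{-t/\rho})\ge4(1-e^{-1/2})>3/2$. The bracket is then at least $\rho(1-e^{-t/\rho})/3\ge\min\{t,\rho\}/5$. In both cases,
$$|\theta|\ge\frac{\varepsilon^2\min\{t,\rho\}}{150\sqrt\rho}.$$
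The values of $\det M$ at $\zeta=\pm1$ differ by $2\theta$, so one of them has modulus at least $|\theta|$.

For the integral, substitute $\zeta=(z+z^{-1})/2$. Then $z^2\det M=b\prod_j(z-z_j)$ is a polynomial of degree at most four, whose coefficient of $z$ is $\theta/2$. By Jensen's formula, the integral equals $\log\big(|b|\prod_j\max\{1,|z_j|\}\big)$. The coefficient of $z$ is a sum of at most four terms, each bounded by the argument of this logarithm. The integral is therefore at least $\log(|\theta|/8)$. ∎

The remaining lemmas concern general instances with $\varepsilon\le\varepsilon_0\le1/10$. **For the upper bounds we rescale $P$ so that $\ell=1$.** Then $\mu=1/\chi$ and $\kappa=L\chi$. Write
$$B_F(x,z)=F(x)-F(z)-\langle\nabla F(z),x-z\rangle,\qquad U=\nabla F_w-W\nabla F.$$

**Lemma 3.** *We have $d_j\le\kappa$, $\chi\ge1$, and $B_F(x,z)\le\|x-z\|^2/2$. If $b_i=\nabla F_i(x)-\nabla F_i(z)$ and $|c_i|\le1$, then*
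$$\Big\|\frac1n\sum_ic_ib_i\Big\|^2\le\frac\Delta n\sum_i\|b_i\|^2\le2B_F(x,z).$$
*Consequently, $\|U(x)-U(z)\|\le2\varepsilon\sqrt{2B_F(x,z)}\le2\varepsilon\|x-z\|$.*

*Proof.* Each $F_i$ depends only on the blocks in $\Psi_i$, so
$$\frac\mu2\|x-z\|^2\le B_F(x,z)\le\frac L2\sum_j\frac{\|(x-z)_{\mathcal G_j}\|^2}{d_j}.$$
This gives the first three claims. At most $\Delta n$ vectors $b_i$ are nonzero on any block, so Cauchy–Schwarz gives the next inequality. The one after it follows from $\|b_i\|^2\le2LB_{F_i}(x,z)$ [Nesterov, 2004, Theorem 2.1.5]. Finally, apply these bounds to the two terms of $U=\frac1n\sum_i(w_i-1)\nabla F_i-(W-I)\nabla F$. ∎

We compare an epoch with a noiseless trajectory. Fix its snapshot $x$, a reference point $y$, and $r\in\partial P(y)$. Define
$$G(z)=F_w(z)+\lambda\sum_jW_j\Omega_j(z_{\mathcal G_j})-\langle U(x),z\rangle.$$
Block separability gives $\partial G(z)=W\partial P(z)+U(z)-U(x)$. Set
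$$y_0=y,\qquad\gamma_0=Wr+U(y)-U(x),\qquad y_{t+1}=\operatorname{prox}_{\eta G}(y_t),\qquad\gamma_{t+1}=\frac{y_t-y_{t+1}}\eta,$$
so that $\gamma_t\in\partial G(y_t)$. The next reference pair is
$$y^+=y_K,\qquad r^+=W^{-1}\big(\gamma_K-U(y^+)+U(x)\big)\in\partial P(y^+).$$

**Lemma 4.** *Let $Q=G(y)-G(y^+)$ and $\omega=2\varepsilon(\|r\|+\|x-y\|)$. Then $\|\gamma_t\|$ is nonincreasing, $\|y^+-y\|^2\le TQ$, and for every $z$,*
$$P(y^+)-P(y)\le-Q/2+T\omega^2,\tag{6}$$
$$\|r^+\|^2\lesssim(1/T+\varepsilon^2)Q+\omega^2,\tag{7}$$
$$P(y^+)-P(z)\le3\omega\sqrt{TQ}+\big(\sqrt{Q/T}+\omega\big)\|z-y^+\|.\tag{8}$$

*Proof.* Monotonicity of $\partial G$ gives $\langle\gamma_t-\gamma_{t+1},\gamma_{t+1}\rangle\ge0$, so the norms do not increase. Convexity gives $G(y_t)-G(y_{t+1})\ge\eta\|\gamma_{t+1}\|^2$. Summing yields $T\|\gamma_K\|^2\le Q$ and, by Cauchy–Schwarz, $\|y^+-y\|^2\le TQ$.

The quantity $P(z)-P(y)-\langle r,z-y\rangle$ is a sum of nonnegative Bregman divergences, one for each sample and each block. The quantity $G(z)-G(y)-\langle\gamma_0,z-y\rangle$ is the same sum with weights in $[1-\varepsilon,1+\varepsilon]$. By Lemma 3, $\|\gamma_0-(1\pm\varepsilon)r\|\le\omega$. Therefore
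$$(1-\varepsilon)(P(z)-P(y))-\omega\|z-y\|\le G(z)-G(y)\le(1+\varepsilon)(P(z)-P(y))+\omega\|z-y\|.$$

The left inequality at $z=y^+$ gives
$$P(y^+)-P(y)\le\frac{-Q+\omega\sqrt{TQ}}{1-\varepsilon},$$
and (6) follows by Young's inequality. The right inequality, together with $G(z)\ge G(y^+)-\|\gamma_K\|\|z-y^+\|$, gives
$$P(y)-P(z)\le\frac{Q+\omega\sqrt{TQ}+(\sqrt{Q/T}+\omega)\|z-y^+\|}{1+\varepsilon}.$$
Adding the last two displays proves (8).

Finally,
$$(1-\varepsilon)B_F(y,y^+)\le G(y)-G(y^+)-\langle\gamma_K,y-y^+\rangle\le2Q.$$
Lemma 3 now gives $\|U(y^+)-U(y)\|^2\lesssim\varepsilon^2Q$ and $\|U(y)-U(x)\|\le\omega$. Substituting into the definition of $r^+$ proves (7). ∎

**Lemma 5.** *If $T\ge1$ and $\eta L\le1/100$, then, conditionally on the start of the epoch,*
$$\mathbb E\|x^K-y^+\|^2\le\frac{\|x-y\|^2}{1+\mu T/2}+C\eta L\chi T^3\big(\|r\|^2+\|x-y\|^2\big).$$

*Proof.* Write $\gamma_t=\nabla F_w(y_t)+\lambda W\xi_t-U(x)$ with $\xi_t\in\partial\Omega(y_t)$. The vector
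$$\gamma_t^i=\nabla F_i(y_t)-\nabla F_i(x)+D_i(\nabla F(x)+\lambda\xi_t)$$
is supported on $\Psi_i$ and has mean $\gamma_t$ under the sampling distribution. We have
$$W(\nabla F(x)+\lambda\xi_t)=\gamma_t-\nabla F_w(y_t)+\nabla F_w(x).$$
We also have $\mathbb E\|D_iz\|^2\le2\kappa\|z\|^2$ and $\|y_t-x\|\le T\|\gamma_0\|+\|x-y\|$. Lemmas 3 and 4 thus yield
$$\Sigma:=\max_t\mathbb E\|\gamma_t^i\|^2\lesssim\kappa T^2(\|r\|^2+\|x-y\|^2).\tag{9}$$

Put $g_t=(x^t-x^{t+1})/\eta$. For fixed $t$ and $i=i_t$, abbreviate $z=\hat x^t-y_{t+1}$ and $b=\nabla F_i(\hat x^t)-\nabla F_i(y_{t+1})$. Monotonicity of $\lambda\partial\phi_i$ between $\hat x^t-\eta g_t$ and $y_{t+1}$ gives
$$\langle g_t-b-\gamma_{t+1}^i,\,z-\eta g_t\rangle\ge0.$$
By Young's inequality and cocoercivity, $\|b\|^2\le L\langle b,z\rangle$, we get
$$\langle g_t-\gamma_{t+1}^i,z\rangle\ge(1-2\eta L)\langle b,z\rangle+\tfrac34\eta\|g_t\|^2-2\eta\|\gamma_{t+1}^i\|^2.\tag{10}$$
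The first term on the right has conditional mean at least $\mu\|z\|^2/2$, since $F_w$ is $(1-\varepsilon)\mu$-strongly convex.

Let $E_t=\mathbb E\|x^t-y_t\|^2$ and $m_t=\mathbb E\|g_t\|^2$, with $m_t=0$ for $t<0$. Expanding both squares around $x^t-y_{t+1}$ gives
$$E_{t+1}\le E_t-2\eta\,\mathbb E\langle g_t-\gamma_{t+1}^{i_t},x^t-y_{t+1}\rangle+\eta^2m_t.$$
Here $x^t-y_{t+1}=z-\eta\sum_{t'=d(t)}^{t-1}g_{t'}$. Given the past, each block belongs to $\Psi_{i_t}$ with probability at most $\Delta'=1.1\Delta$. For $t'<t$, Cauchy–Schwarz therefore gives
$$2\,\mathbb E|\langle g_t-\gamma_{t+1}^{i_t},g_{t'}\rangle|\le2(\sqrt{m_t}+\sqrt\Sigma)\sqrt{\Delta'm_{t'}}\le\sqrt{\Delta'}(m_t+2m_{t'}+\Sigma).$$
Also $\mathbb E\|z\|^2\ge E_{t+1}/2-\eta^2(\tau+1)\sum_{t'=t-\tau}^tm_{t'}$. Combining these bounds with (10),
$$\Big(1+\frac{\eta\mu}2\Big)E_{t+1}\le E_t+\eta^2\Big[4\Sigma-\frac{m_t}2+\sqrt{\Delta'}\sum_{t'=t-\tau}^{t-1}(m_t+2m_{t'}+\Sigma)+\eta\mu(\tau+1)\sum_{t'=t-\tau}^tm_{t'}\Big].$$

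Assumption 2 and $\mu\le L\Delta$ imply $\tau\sqrt{\Delta'}\le0.105$, $\eta\mu(\tau+1)^2\le0.013$, and $(1+\eta\mu/2)^\tau\le1.01$. Multiply the last display by $(1+\eta\mu/2)^t$ and sum over $t<K$. The coefficient of each $\eta^2(1+\eta\mu/2)^tm_t$ is at most
$$-0.5+0.105\cdot3.02+0.013\cdot1.01<0.$$
Hence $E_K\le(1+\eta\mu/2)^{-K}E_0+5\eta T\Sigma$. Bernoulli's inequality and (9) complete the proof. ∎

A *state* for a random snapshot $x$ consists of a pair $(y,r)$, determined by the past and satisfying $r\in\partial P(y)$, and a number $\Lambda\ge\chi\,\mathbb E\|x-y\|^2$. For a parameter $a>0$, put
$$u=\mathbb E\|r\|^2,\qquad\Pi=\mathbb EP(y)-P(x^*)+au+\Lambda.$$
Strong convexity gives
$$\mathbb E\|x-x^*\|^2\le4\chi\Pi.\tag{11}$$
The *initial state* has $y=x^*$, $r=0$, and $\Pi=\Lambda=\chi\,\mathbb E\|x-x^*\|^2$. States are used only in the analysis.

**Lemma 6.** *There is an absolute constant $a_0>0$ with the following property. Suppose*
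$$1\le T\le\chi/\varepsilon,\qquad X\ge\max\{T,\chi\},\qquad\eta L\le cX^{-5},\qquad a\ge a_0,\qquad a(1/T+\varepsilon^2)\le2a_0.$$
*For every state before the inner loop, there are a state after it and numbers $\Gamma\ge au$ and $0\le Z\le\varepsilon^2Tu+\varepsilon\Gamma$ such that:*

1. $\Pi-\Pi^+\ge\Gamma/6-9\varepsilon^2Tu$.
2. $\mathbb E\|y^+-y\|^2\le T\Gamma$ *and* $u^+\lesssim(1/T+\varepsilon^2)(\Gamma+Z)$.
3. *For every random $z$,* $\;\mathbb E[P(y^+)-P(z)]\lesssim\sqrt{\Gamma Z}+\sqrt{(\Gamma+Z)\,\mathbb E\|z-y^+\|^2/T}$.
4. $\Lambda/(1+\mu T/4)\le\Lambda^+\le4\Gamma/(\mu T)$.
5. $\Pi^+\lesssim\sqrt{\Gamma Z}+\big(1/(\mu T)+a/T+a\varepsilon^2\big)(\Gamma+Z)$.

*Proof.* Use the pair $(y^+,r^+)$ constructed above, and define
$$\Gamma=\mathbb EQ+au+\min\{\mu T,1\}\Lambda,\qquad Z=\varepsilon^2T(u+\mu\Lambda),\qquad\Lambda^+=\frac{\Lambda+a_0u/2}{1+\mu T/4}.$$
The bound on $Z$ follows from $\mu T\le1/\varepsilon$. Since $T\,\mathbb E\omega^2\le8Z$, items 2 and 3 follow from Lemma 4 and Cauchy–Schwarz. Item 4 follows from $\mu T/(1+\mu T/4)\le4\min\{\mu T,1\}$. By (7), we can fix $a_0$ so that $au^+\le(\mathbb EQ+Z)/4$.

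We next check that $\Lambda^+$ defines a state. Lemma 5 gives
$$\chi\,\mathbb E\|x^K-y^+\|^2\le\frac\Lambda{1+\mu T/2}+C\eta L\chi T^3(\Lambda+\chi u).$$
Since $1+\mu T\le2X/\chi$,
$$\frac1{1+\mu T/4}-\frac1{1+\mu T/2}\ge\frac{T\chi}{16X^2},\qquad\frac1{1+\mu T/4}\ge\frac\chi{2X}.$$
For $\eta L\le cX^{-5}$ with $c$ small, the preceding bound is therefore at most $\Lambda^+$.

For item 1, inequality (6) and the choice of $a_0$ give
$$\Pi-\Pi^+\ge\frac{\mathbb EQ}4+\frac{au}2+\frac{\min\{\mu T,1\}\Lambda}5-9Z\ge\Big(\frac15-9\varepsilon\Big)\Gamma-9\varepsilon^2Tu.$$
This suffices when $\varepsilon_0\le1/270$.

Finally, item 3 with $z=x^*$, strong convexity, and Young's inequality give $\mathbb EP(y^+)-P(x^*)\lesssim\sqrt{\Gamma Z}+(\Gamma+Z)/(\mu T)$. Adding the bounds of items 2 and 4 proves item 5. ∎

### A.2 Proof of Theorem 1

Take $h=2\ell/3$ and $\rho=\rho_0$. This pair is admissible, and $hT\ge\rho_0$. By Lemma 2, one choice of $\zeta=\pm1$ gives
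$$|\det M|\ge\varepsilon^2\sqrt{\rho_0}/150=4.$$
Merge the workers of equal weight and apply Lemma 1(b). ∎

### A.3 Proof of Theorem 2

**(a)** If $T\ell\ge2\rho_0$, the instance of Section A.2 contradicts Lemma 1(a). Hence $T\ell<2\rho_0$. The pair $(h,\rho)=(4\mu,4)$ is admissible and has $hT<8\rho_0/\chi\le4/5$. Lemmas 1(a) and 2 give $\log\delta\ge-40\rho_0S/\chi$, as required.

**(b)** Put $\rho=R^4$ and $t=hT$. We claim that the average of $\log|\det M|$ over $\zeta=\cos\vartheta$ is at least
$$\big(5\min\{t/\rho,1\}-4\min\{t,1\}\big)\log R.\tag{12}$$

For $t\le4/5$, the claim follows from Lemma 2 and $\log R>8$. For $t>4/5$, Lemma 2 bounds the average below by $(\log_R\min\{t,\rho\}-3)\log R$. We compare the two coefficients of $\log R$:

- On $(4/5,1)$, the new coefficient exceeds $-3.1$ and that of (12) is below $-3.1$.
- On $[1,\rho]$, their difference is concave and nonnegative at both endpoints.
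- For $t\ge\rho$, both equal one.

This proves the claim.

Define $N(h)=\sum_s\min\{hT_s,1\}\le S$. Lemma 1(a) holds for every $\zeta$. Taking logarithms, averaging, and applying (12), we obtain for every admissible $h$
$$N(h)\ge\frac54N(h/\rho)+\frac{\log(1/\delta)}{4\log R}.$$
The values $h=\mu\rho,\dots,\mu\rho^{k_0}$ are admissible. Iterating, and retaining only the first additive term, gives
$$S\ge\Big(\frac54\Big)^{k_0}\Big(N(\mu)+\frac{\log(1/\delta)}{5\log R}\Big).$$

It remains to show that $N(\mu)\ge1/30$. Otherwise $\sum_s\mu T_s<1/30$. Lemma 2 for the pair $(4\mu,4)$ then gives $\prod_s|\det M_s|\ge e^{-2/3}>1/2$, contradicting Lemma 1(a). ∎

### A.4 Proof of Theorem 3

Normalize $\ell=1$. Consider any duration $1\le T\le\min\{\chi,c\varepsilon^{-4}\}$; for small $\varepsilon_0$, this includes the duration in the theorem. Apply Lemma 6 with $X=\chi$ and $a=a_0\sqrt T$. For small $c$, its hypotheses hold and
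$$9\varepsilon^2Tu\le\frac{9\varepsilon^2\sqrt T}{a_0}\Gamma\le\frac\Gamma{12}.$$
Consequently,
$$\Pi-\Pi^+\ge\Gamma/12,\qquad Z\lesssim\Gamma.\tag{13}$$
Since $\mu T\le1$, item 5 gives $\Pi^+\lesssim\Gamma/(\mu T)$. Hence $(1+c'\mu T)\Pi^+\le\Pi$ for an absolute $c'>0$.

To include screening, apply this inequality conditionally on the past, with $\Lambda=\chi\|x-y\|^2$. Start from $(y,r)=(x^*,0)$. Each inner loop contracts the conditional expectation of
$$V=P(y)-P(x^*)+a\|r\|^2+\chi\|x-y\|^2$$
by the factor $(1+c'\mu T)^{-1}$.

Discarding blocks preserves the solution and all the bounds used above, and does not increase $\|x-x^*\|$. Whenever it happens, reset $(y,r)$ to $(x^*,0)$ in the reduced problem. By the pointwise form of (11), this multiplies $V$ by at most $4\chi^2$.

Let $J_s$ count the resets through epoch $s$. Then $(4\chi^2)^{-J_s}(1+c'\mu T)^sV_s$ is a supermartingale. Using $J_S\le J$, $V_0=\chi\|x_0-x^*\|^2$, and (11), we get
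$$\mathbb E\|x_S-x^*\|^2\le(4\chi^2)^{J+1}(1+c'\mu T)^{-S}\|x_0-x^*\|^2.$$
For the stated duration, $1/(1+\varepsilon^4\chi)\lesssim\mu T\le1$, and the theorem follows. ∎

### A.5 Proof of Theorem 4

Normalize $\ell=1$, and use Lemma 6 with $a=a_0$ and $X=\chi/\varepsilon$. Put $t_j=\varepsilon^{-j/2}$. By (4),
$$\varepsilon^{-1/2}\le\mu t_k\le\varepsilon^{-1},$$
so the lemma applies to every epoch. Define sequences of durations by $\mathcal S_0=(t_0)$ and $\mathcal S_{j+1}=(\mathcal S_j,t_{j+1},\mathcal S_j)$. A cycle is $(\mathcal S_{k-1},t_k)$. For small $\varepsilon$, the total duration of $\mathcal S_j$ is at most $2t_j$.

We claim that there is an absolute constant $C_1\ge1$ with the following property, provided $C_1^k\le\varepsilon^{-1/2}$. For $j<k$, running $\mathcal S_j$ from any state decreases $\Pi$ by some $d\ge0$, and
$$\mathbb E\|y_{\rm end}-y_{\rm start}\|^2\le18t_jd,\qquad t_ju_{\rm end}\le C_1^{j+1}d.\tag{14}$$
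The proviso follows from the hypotheses of the theorem when $c$ and $\varepsilon_0$ are small.

For $j=0$, the claim follows from (13) and item 2 with $T=1$.

Assume it holds for $j$, and run $\mathcal S_{j+1}$. Number the states at the boundaries of its three parts $0,1,2,3$. Let $d',d''\ge0$ be the decreases of $\Pi$ in the two copies of $\mathcal S_j$. Let $\Gamma$ and $Z$ belong to the middle epoch, of duration $T=t_{j+1}$. By (14),
$$\varepsilon^2Tu_1\le\varepsilon^{3/2}C_1^{j+1}d'\le\varepsilon d'.$$
By item 1, the total decrease $d$ satisfies
$$d\ge(d'+\Gamma+d'')/6,\qquad Z\le\varepsilon(d'+\Gamma)\le6\varepsilon d.\tag{15}$$
If $18\sqrt\varepsilon\le1$, the first part of (14) follows:
$$\mathbb E\|y_3-y_0\|^2\le3(18t_jd'+T\Gamma+18t_jd'')\le18Td.$$

For the second part, we show that $d''$ is a small fraction of $d$. By definition,
$$d''\le\mathbb E[P(y_2)-P(y_3)]+a_0u_2+(\Lambda_2-\Lambda_3).$$
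Using (15) and $t_j/T=\sqrt\varepsilon$, we bound the three terms as follows.

- Item 3 with $z=y_3$, together with (14), gives $\mathbb E[P(y_2)-P(y_3)]\lesssim\sqrt\varepsilon\,d+(\sqrt\varepsilon\,dd'')^{1/2}$.
- Item 2 gives $a_0u_2\lesssim\sqrt\varepsilon\,d$.
- Applying the lower bound in item 4 throughout the last copy gives $\Lambda_3\ge(1-\mu t_j/2)\Lambda_2$. The upper bound in item 4 then gives $\Lambda_2-\Lambda_3\le2\sqrt\varepsilon\,\Gamma$.

Young's inequality now yields $d''\le C_1\sqrt\varepsilon\,d$, for a large absolute $C_1$ independent of $j$. Therefore
$$t_{j+1}u_3\le\varepsilon^{-1/2}C_1^{j+1}d''\le C_1^{j+2}d,$$
which completes the induction.

Now consider a whole cycle. The derivation of (15), with $j=k-1$ and no third part, gives $\Gamma\le6\Pi_{\rm start}$ and $Z\le6\varepsilon\Pi_{\rm start}$ for its last epoch. Since $\mu t_k\ge\varepsilon^{-1/2}$, item 5 gives
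$$\Pi_{\rm end}\le C\sqrt\varepsilon\,\Pi_{\rm start}\le\varepsilon^{1/4}\Pi_{\rm start}.$$

Start from the initial state and apply (11). A stretch of $N'$ cycles without screening multiplies the expected squared error by at most $4\chi^2\varepsilon^{N'/4}$. The screening calls divide the run into at most $J+1$ such stretches and never increase the error. Conditioning at the start of each stretch and multiplying the bounds proves the theorem. ∎
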